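\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\poly}{poly}

\title{Constrained 2-Means Through Random Lines\\ and Instance-Optimal Collections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a randomized $O(dn+d\cdot 1.202^{1/\eps})$ time algorithm for constrained 2-means on $n$ points in $\RR^d$. It outputs $O(1.202^{1/\eps})$ center pairs, which include a $(1+\eps)$-approximate pair for every partition of the input. The algorithm of Feng and Fu takes $O(dn+d(1/\eps)^{O(1/\eps)}\log n)$ time. We prove that any algorithm that accesses the constraints through a partition oracle, even adaptively, needs $\Omega(1.149^{1/\eps})$ oracle calls. We also give a second algorithm, with time linear in $dn$, whose collection is within a $\poly(1/\eps)$ factor of the smallest possible one on every input. No adaptive algorithm improves on its worst-case number of calls by more than a $\poly(1/\eps)$ factor. Both algorithms extend to constrained $k$-means for every fixed $k$.
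\end{abstract}

\section{Introduction}

In the $k$-means problem, $n$ points of $\RR^d$ must be divided into $k$ clusters so that the total squared distance from the points to the centroids of their clusters is smallest. Two clusters already make it NP-hard~\cite{ADHP}. Inaba, Katoh, and Imai~\cite{IKI} observed that $O(1/\eps)$ random points of a cluster determine a $(1+\eps)$-approximate center. Kumar, Sabharwal, and Sen~\cite{KSS} used this to obtain a $(1+\eps)$-approximation in time $2^{(k/\eps)^{O(1)}}dn$. Feldman, Monemizadeh, and Sohler~\cite{FMS} reduced the time to $O(kdn+d\poly(k/\eps)+2^{\tilde O(k/\eps)})$. Karthik and Minzer~\cite{KM}, building on Cohen-Addad et al.~\cite{CKSS}, recently gave a conditional lower bound of $2^{(k/\eps)^{1-o(1)}}$ for $k=\tilde\omega(1/\eps)$.

Requirements such as capacities, lower bounds on cluster sizes, or diversity may prevent a point from joining its nearest center. Ding and Xu~\cite{DX} treated them in one framework, which we state as in~\cite{BJK}.

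\begin{definition}[Constrained $k$-means problem]
An instance consists of points $P$ in $\RR^d$ and a nonempty family $\FF$ of feasible partitions $(P_1,\dots,P_k)$ of $P$. The goal is a feasible partition of minimum $k$-means cost. The family is accessed through a \emph{partition oracle}: given $(c_1,\dots,c_k)$, it returns a member of $\FF$ that minimizes $\sum_i\sum_{p\in P_i}\|p-c_i\|^2$.
\end{definition}

The known general schemes build a collection of center tuples and call the oracle on each one. Ding and Xu~\cite{DX} used $2^{\poly(k/\eps)}(\log n)^{O(k)}$ tuples. Bhattacharya, Jaiswal, and Kumar~\cite{BJK} used $(k/\eps)^{O(k/\eps)}$ tuples, found in time $(k/\eps)^{O(k/\eps)}dn$. They also showed that a collection chosen without looking at the constraints needs $2^{\tilde\Omega(k/\sqrt\eps)}$ tuples. Feng et al.~\cite{FHHW} improved the constants of the algorithm, and Bhattacharya et al.~\cite{BGJK} obtained $(k/\eps)^{O(k/\eps)}$ tuples from one round of sampling. For $k=2$, the main theorem of Feng and Fu~\cite{FF} gives $(1/\eps)^{O(1/\eps)}\log n$ pairs in time $O(dn+d(1/\eps)^{O(1/\eps)}\log n)$. We know of no published dependence on $\eps$ better than $(1/\eps)^{O(1/\eps)}$ in unrestricted dimension.

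This paper proves three results for constrained 2-means.
\begin{enumerate}
\item A collection of $\poly(1/\eps)\,e^{1/(2e\eps)}=O(1.202^{1/\eps})$ pairs that serves all partitions at once can be found in time $O(dn+d\cdot1.202^{1/\eps})$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}).
\item In time $2^{\poly(1/\eps)}dn$ we can find such a collection whose size is at most $\poly(1/\eps)$ times the minimum for the \emph{given} points (Theorem~\ref{thm:small}).
\item Choosing the oracle calls adaptively saves at most a $\poly(1/\eps)$ factor in the worst case, in every dimension (Theorem~\ref{thm:adaptive}). In high dimension, $\Omega(1.149^{1/\eps})$ calls are necessary (Theorem~\ref{thm:lower}).
\end{enumerate}
Thus the number of calls of the second algorithm has the optimal exponential rate, including the constant in the exponent. We do not determine the numerical value of this rate beyond the bounds $1.149$ and $1.202$. The polynomial factors are large and have not been optimized. For general $k$, the first algorithm outputs $(k/\eps)^{O(k^2)}e^{(k-1)^2/(2e\eps)}$ tuples. This improves on~\cite{BJK} for every fixed $k$, but not when $k$ is large compared with $\log(1/\eps)$.

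Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:overview} explains the ideas. Sections~\ref{sec:alg} and~\ref{sec:small} contain the two algorithms. Section~\ref{sec:lower} contains the lower bounds.

\section{Preliminaries}\label{sec:prelim}

Throughout, $k\ge2$, $0<\eps<1$, and $P$ is a multiset of $n\ge2$ points, translated so that its centroid is $0$. Partitions are ordered and may have empty clusters. We use the real RAM model with uniform and Gaussian random numbers, and charge $\poly(q)$ time for diagonalizing a symmetric $q\times q$ matrix. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the positive semidefinite order.

\begin{definition}
Let $\PP=(P_1,\dots,P_k)$ be a partition of $P$, and let $\cc=(c_1,\dots,c_k)$.
\begin{enumerate}
\item Let $n_i=|P_i|$, and let $m_i$ be the centroid of $P_i$, or $0$ if $P_i$ is empty.
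\item Let $f_2(z,S)=\sum_{p\in S}\|p-z\|^2$ and $\cost(\PP,\cc)=\sum_if_2(c_i,P_i)$.
\item Let $\tau=\tau(\PP)=\sum_if_2(m_i,P_i)$, and let $\tau^*$ be its minimum over all partitions.
\item Let $\ex(\PP,\cc)=\sum_in_i\|c_i-m_i\|^2$. The tuple $\cc$ is \emph{$\eps$-good} for $\PP$ if $\ex(\PP,\cc)\le\eps\tau$.
\end{enumerate}
\end{definition}

Expanding squares gives $f_2(z,P_i)=f_2(m_i,P_i)+n_i\|z-m_i\|^2$, so $\cost(\PP,\cc)=\tau+\ex(\PP,\cc)$. If $\cc$ is $\eps$-good for an optimal feasible partition, the oracle's answer to $\cc$ is therefore a $(1+\eps)$-approximation.

\begin{definition}
A collection of tuples is \emph{$\eps$-universal} if it contains an $\eps$-good tuple for every partition of $P$. Let $L_k(P,\eps)$ be the least $L$ such that some random collection of at most $L$ tuples contains, for each fixed partition, an $\eps$-good tuple with probability at least $2/3$.
\end{definition}

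In particular, every $\eps$-universal collection has at least $L_k(P,\eps)$ tuples.

\begin{lemma}[$k$-means++~\cite{AV}]\label{lem:seed}
In time $O(kdn)$ one can draw a set $A\subseteq P$ with $|A|\le k$ and $\mathbb{E}\sum_{p\in P}\dist(p,A)^2\le8(\ln k+2)\tau^*$.
\end{lemma}

\begin{lemma}[\cite{Dudley,Sauer,BEHW}]\label{lem:vc}
Let $\mathcal H$ be a linear space of real polynomials on a Euclidean space, with $\dim\mathcal H\le v$. The \emph{ranges} $\{x:h(x)\ge0\}$, $h\in\mathcal H$, have VC dimension at most $v$. Consequently:
\begin{enumerate}
\item They have at most $(N+1)^v$ distinct intersections with any set of $N$ points.
\item There is an absolute constant $\kappa\ge1$ with the following property. For any distribution and any $0<\mu\le1/2$, an independent sample of size at least $\kappa v\mu^{-1}\ln(2/\mu)$ meets all ranges of measure at least $\mu$, with probability at least $0.99$.
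\end{enumerate}
\end{lemma}

\section{Overview of the Method}\label{sec:overview}

The two centroids of a partition lie on a line through the origin. We search for this line, and do not enumerate subsets of a sample. The vector $x=\sqrt{n_1n_2/n}\,(m_1-m_2)$ lies in the ellipsoid of the scatter matrix of $P$, a fact that underlies the spectral relaxation of $k$-means~\cite{DFKVV}. It suffices to find a line within squared distance $r\approx\eps\tau$ of $x$.

We draw the line from a Gaussian distribution whose covariance is obtained by replacing each eigenvalue $\lambda_j$ of the scatter matrix with $\max(\lambda_j-r,0)$. This is the reverse water-filling rule of rate distortion theory~\cite{CT}. Lemma~\ref{lem:line} shows that $\prod_j\max(1,\lambda_j/r)^{1/2}$ lines suffice, up to a polynomial factor. The same product governs the asymptotic ellipsoid covering theorem of Dumer, Pinsker, and Prelov~\cite{DPP}. All eigenvalues but the first sum to at most $\tau$, and $\max(1,u)\le e^{u/e}$. This is where $e^{1/(2e\eps)}$ comes from.

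To keep the time linear, we estimate the matrix by length-squared sampling~\cite{FKV}. The sample is taken in one round from a constant-factor solution, as in~\cite{BGJK}. Centers are placed on grids around that solution, as in~\cite{HM,DX}. The same sample reveals which grid scales matter, and this removes the factor $\log n$.

The second algorithm solves a hitting set problem greedily~\cite{Lovasz}. Its instance is built by trimming partial solutions, as in the subset sum scheme of Ibarra and Kim~\cite{IK}. These steps lose a little accuracy, and Lemma~\ref{lem:sharpen} recovers it at a polynomial price.

For the lower bound, we hide one cheap partition among all expensive ones. Hiding a point outside a convex body is a standard device in oracle lower bounds (see~\cite{BGKKLS}). Here the minimax theorem shows that a single tuple serves all the partitions that one call could reveal.

\section{Approximation Algorithm for Constrained 2-Means}\label{sec:alg}

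We keep $k$ as a parameter, since the proofs for $k=2$ are no shorter.

\subsection{Setting Parameters}

Let
\[
\alpha=160(\ln k+2),\qquad \eps'=\frac{\eps}{1+\eps},\qquad \delta_1=\frac{\eps^2}{100k}.
\]
For an accuracy $\delta\in(0,1)$, let
\[
s=s(\delta)=\lceil3072\,\kappa\alpha^2/\delta^2\rceil,\qquad q=q(\delta)=k+s.
\]
For a subspace $V$, let $\mathcal N(V)\subseteq V$ be a finite grid that comes within distance $\delta/(4\alpha)$ of every point of the unit ball of $V$. If $\dim V\le v$, a cubic grid with $(\alpha v/\delta)^{O(v)}$ points suffices.

\subsection{Algorithm Description}

The first procedure is the only part of the algorithm that reads all of $P$.

\medskip\noindent{\bf Algorithm} Summary$(P,k,\delta)$
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Draw $A$ by Lemma~\ref{lem:seed}. Let $D(p)=\dist(p,A)$ and $T=\sum_{p\in P}D(p)^2$.
\item Draw $p_1,\dots,p_s$ independently, choosing $p$ with probability $D(p)^2/T$. If $T=0$, the sample is empty.
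\item Let $V_0=\spn A$, and let $E$ be the span of $A$ and the sample. Write $\bar z$ for the component of a vector $z$ orthogonal to $V_0$.
\item Let $\hat C=\frac Ts\sum_j\bar p_j\bar p_j^{\top}/D(p_j)^2$, stored in an orthonormal basis of $E$.
\item Let $R_0$ consist of the numbers $D(p_j)$ and the distances between points of $A$. Let
$R=\{0\}\cup\{2^j\rho:\rho\in R_0,\ j\in\mathbb Z,\ \delta/12\le2^j\le8\}$.
\end{enumerate}
{\bf End of Algorithm}

\begin{definition}\label{def:valid}
Let $C=\sum_{p\in P}\bar p\bar p^{\top}$ and $\xi=\delta T/\alpha$. The summary is \emph{valid} if:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(a)] $T\le\alpha\tau^*$;
\item[(b)] $\|\hat C-C\|\le\xi$ and $|\tr\hat C-\tr C|\le\xi$;
\item[(c)] when $T>0$, every interval $J=[u,w]$ with $\sum_{p:D(p)\in J}D(p)^2\ge\xi/32$ meets $R_0$.
\end{enumerate}
For a subspace $V\supseteq V_0$, let $\Gamma(V)=\{a+\rho u:a\in A,\ \rho\in R,\ u\in\mathcal N(V)\}$.
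\end{definition}

Note that $|R|=\poly(k/\delta)$, $\dim E\le q$, and $A\subseteq\Gamma(V)\subseteq V$. Since $\|\bar p\|\le D(p)$, both $C$ and $\hat C$ have trace at most $T$.

\medskip\noindent{\bf Algorithm} Random-Lines$(P,k,\eps)$

\noindent Input: points $P$ in $\RR^d$, an integer $k\ge2$, and $\eps\in(0,1)$.

\noindent Output: a collection $U$ of $k$-tuples of centers.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Run Summary$(P,k,\delta_1)$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\hat C$.
\item Let $t=\max\big(T/\alpha,\sum_{j\ge k}\lambda_j\big)$ and $r=\eps't/(k-1)$.
\item Let $M$ have the eigenvectors of $\hat C$ and the eigenvalues $\max(\lambda_j/r-1,0)$. If $T=0$, let $M=0$.
\item Let $\mu=1/\big(4\sqrt{(q+1)\det(I+M)}\big)$ and $N=\lceil\kappa q^2\mu^{-1}\ln(2/\mu)\rceil$.
\item Draw a set $Y$ of $N$ independent centered Gaussian vectors with covariance $M$.
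\item Output the union $U$ of the sets $\Gamma\big(V_0+\spn(y_1,\dots,y_{k-1})\big)^k$ over $y_1,\dots,y_{k-1}\in Y$.
\end{enumerate}
{\bf End of Algorithm}

\begin{lemma}\label{lem:valid}
The summary is valid with probability at least $0.9$. It is computed in time $O(kdn)+d\poly(k/\delta)$.
\end{lemma}

\begin{proof}
By Markov's inequality, (a) fails with probability at most $0.05$. Fix $A$. If $T=0$, then (b) and (c) are trivial, so let $T>0$.

For a sampled point $p$, the matrix $X=T\bar p\bar p^{\top}/D(p)^2$ has mean $C$ and satisfies $\|X\|_F=\tr X\le T$. Hence
\[
\mathbb E\big[\|\hat C-C\|_F^2+(\tr\hat C-\tr C)^2\big]\le2T^2/s\le\xi^2/100,
\]
and (b) fails with probability at most $0.01$. Intervals are ranges of quadratic polynomials, and those in (c) have measure at least $\delta/(32\alpha)$ under the law of $D(p_1)$. By Lemma~\ref{lem:vc} with $v=3$, (c) fails with probability at most $0.01$.

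Line 1 takes time $O(kdn)$. For line 2, sort $s$ uniform random numbers and merge them with the prefix sums of $D(p)^2/T$, in time $O(n+s\log s)$. The other lines involve only $q$ vectors.
\end{proof}

In Lemmas~\ref{lem:scale} to~\ref{lem:scatter}, the summary is valid, its accuracy $\delta$ is arbitrary, and $\PP$ is any partition. By (a), we have $T\le\alpha\tau$ and $\xi\le\delta\tau$.

\begin{definition}
Let $a_i$ be a point of $A$ nearest to $m_i$, and let $\rho_i=\|a_i-m_i\|$. Cluster $i$ is \emph{light} if $n_i\rho_i^2\le\delta\tau$, and \emph{heavy} otherwise.
\end{definition}

\begin{lemma}\label{lem:scale}
If cluster $i$ is heavy, then some $\rho\in R$ satisfies $\rho\ge\rho_i$ and $n_i\rho^2\le16\alpha\tau$.
\end{lemma}

\begin{proof}
Every $p\in P_i$ satisfies $\rho_i\le\|m_i-p\|+D(p)$, so $n_i\rho_i^2\le2\tau+2T\le4\alpha\tau$. It is therefore enough to find $\rho\in R\cap[\rho_i,2\rho_i]$. By the definition of $R$, such a number exists if $R_0$ meets $J=[\rho_i/4,12\rho_i/\delta]$.

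We have
\[
\sum_{p\in P_i}\|p-a_i\|\ge n_i\rho_i,\qquad
\sum_{p\in P_i}\|p-a_i\|^2\le\tau+n_i\rho_i^2\le2n_i\rho_i^2/\delta.
\]
In the first sum, the terms below $\rho_i/2$ contribute at most $n_i\rho_i/2$. By the second inequality, the terms above $8\rho_i/\delta$ contribute at most $n_i\rho_i/4$. So the set $S=\{p\in P_i:\rho_i/2\le\|p-a_i\|\le8\rho_i/\delta\}$ contributes at least $n_i\rho_i/4$. This gives $f_2(a_i,S)\ge n_i\rho_i^2/8>\delta\tau/8$.

{\bf Case 1:} Some $p\in S$ has $D(p)\le\|p-a_i\|/2$. A point $a\in A$ nearest to $p$ then has $\|a-a_i\|\in J$, by the triangle inequality.

{\bf Case 2:} Every $p\in S$ has $\|p-a_i\|/2<D(p)\le\|p-a_i\|$. Then $D(p)\in J$ for $p\in S$, and $\sum_{p\in S}D(p)^2>\delta\tau/32\ge\xi/32$. Condition (c) applies.
\end{proof}

For this $\rho$, the error of the scaled grid $a_i+\rho\,\mathcal N(V)$ satisfies
\begin{equation}\label{eq:mesh}
n_i\Big(\frac{\rho\delta}{4\alpha}\Big)^2\le\frac{\delta^2\tau}{\alpha}\le\delta\tau.
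\end{equation}

\begin{lemma}\label{lem:grid}
For every subspace $V\supseteq V_0$, some $\cc\in\Gamma(V)^k$ satisfies
\[
\ex(\PP,\cc)\le\sum_in_i\dist(m_i,V)^2+k\delta\tau.
\]
\end{lemma}

\begin{proof}
For a light cluster, take $c_i=a_i$. For a heavy cluster, take $\rho$ from Lemma~\ref{lem:scale}. The projection $m_i'$ of $m_i$ on $V$ is within distance $\rho$ of $a_i$. By~\eqref{eq:mesh}, some $c_i\in\Gamma(V)$ has $n_i\|c_i-m_i'\|^2\le\delta\tau$. Finally, $\|c_i-m_i\|^2=\|c_i-m_i'\|^2+\dist(m_i,V)^2$.
\end{proof}

\begin{lemma}\label{lem:scatter}
There are vectors $x_1,\dots,x_{k-1}$ such that $B=\sum_jx_jx_j^{\top}$ has the following properties.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item $B\preceq C$ and $\tr(C-B)\le\tau$.
\item $\sum_in_i\dist(m_i,V)^2=\sum_j\dist(x_j,V)^2$ for every subspace $V\supseteq V_0$.
\end{enumerate}
Moreover, $n_i\dist(m_i,E)^2\le\delta\tau$ for every $i$.
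\end{lemma}

\begin{proof}
Let $B=\sum_in_i\bar m_i\bar m_i^{\top}$. Since $\sum_in_i\bar m_i=0$, its rank is at most $k-1$, so it has the stated form. Statement 1 follows from
\[
C-B=\sum_i\sum_{p\in P_i}(\bar p-\bar m_i)(\bar p-\bar m_i)^{\top}.
\]
Both sides of Statement 2 equal $\tr(\Pi B)$, where $\Pi$ is the projection on $V^\perp$. For the last claim, let $u$ be a unit vector orthogonal to $E$. Then $\hat Cu=0$, and $n_i\langle u,m_i\rangle^2\le u^{\top}Bu\le u^{\top}Cu\le\xi\le\delta\tau$.
\end{proof}

The next lemma determines the base of the exponential.

\begin{lemma}\label{lem:line}
Let $y$ be a centered Gaussian vector in $\RR^d$ whose covariance $M$ has rank at most $q$. For every $x\in\RR^d$,
\[
\Pr\big[\dist(x,\RR y)^2\le x^{\top}(I+M)^{-1}x\big]\ge\frac1{4\sqrt{(q+1)\det(I+M)}}.
\]
\end{lemma}

\begin{proof}
Let $\Lambda=I+M$ and $K=I-\Lambda^{-1}=M^{1/2}\Lambda^{-1}M^{1/2}$. If $x^{\top}Kx=0$, the event always holds. Otherwise $y\ne0$ almost surely, and the event is
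\begin{equation}\label{eq:cone}
\langle x,y\rangle^2-(x^{\top}Kx)\|y\|^2\ge0.
\end{equation}
Write $y=M^{1/2}g$ with $g$ standard Gaussian, and put $v=M^{1/2}x/\sqrt{x^{\top}Kx}$. Then~\eqref{eq:cone} reads $g^{\top}(M-vv^{\top})g\le0$.

Since $v^{\top}\Lambda^{-1}v=1$, we have $(\Lambda-vv^{\top})\Lambda^{-1}v=0$. Thus $-1$ is an eigenvalue of $M-vv^{\top}$. Since $M-vv^{\top}\preceq M$, its $j$th largest eigenvalue is at most the $j$th largest eigenvalue $\nu_j$ of $M$. Let $h_1,\dots,h_d$ be the coordinates of $g$ in an ordered orthonormal eigenbasis of $M-vv^{\top}$. Then
\[
g^{\top}(M-vv^{\top})g\le Z-h_d^2,\qquad\text{where } Z=\sum_{j<d}\nu_jh_j^2.
\]
It remains to bound $\Pr[h_d^2\ge Z]$ from below.

For $z\ge0$, put $\ell=(1+z)^{-1/2}$. Then $\ell\sqrt z+\ell^2/2\le(1+\ell^2z+\ell^2)/2=1$. Integrating the Gaussian density over $\sqrt z\le|h_d|\le\sqrt z+\ell$ gives
\[
\Pr[h_d^2\ge z]\ge\sqrt{2/\pi}\;\ell\,e^{-z/2-1}\ge\frac{e^{-z/2}}{4\sqrt{1+z}}.
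\]
Now use the independence of $h_d$ and $Z$, and substitute $h_j\mapsto h_j/\sqrt{1+\nu_j}$ in the Gaussian integral:
\[
\Pr[h_d^2\ge Z]\ge\frac14\,\mathbb E\frac{e^{-Z/2}}{\sqrt{1+Z}}
=\frac14\prod_{j<d}(1+\nu_j)^{-1/2}\cdot\mathbb E\Big(1+\sum_{j<d}\frac{\nu_j}{1+\nu_j}h_j^2\Big)^{-1/2}.
\]
The product is at least $(\det\Lambda)^{-1/2}$. By Jensen's inequality, the last expectation is at least $(1+q)^{-1/2}$.
\end{proof}

\begin{lemma}\label{lem:correct}
Given a valid summary, Random-Lines outputs an $\eps$-universal collection with probability at least $0.99$.
\end{lemma}

\begin{proof}
If $T=0$, every centroid lies in $V_0$, and Lemma~\ref{lem:grid} suffices. Let $T>0$.

The vectors of $Y$ lie in $E$. The sets~\eqref{eq:cone} are ranges of quadratic forms on $E$, and these forms make up a space of dimension at most $q^2$. By Lemmas~\ref{lem:vc} and~\ref{lem:line}, the following holds with probability at least $0.99$ (and trivially if $M=0$):
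\begin{equation}\label{eq:hit}
\text{for every $x$, some $y\in Y$ has }\dist(x,\RR y)^2\le x^{\top}\Lambda^{-1}x,\quad\text{where }\Lambda=I+M.
\end{equation}

Assume~\eqref{eq:hit}. Take any partition, and take $x_j$ and $B$ from Lemma~\ref{lem:scatter}. We have
\[
x_jx_j^{\top}\preceq C\preceq\hat C+\xi I\preceq(r+\xi)\Lambda.
\]
Evaluating the outer two forms at $\Lambda^{-1}x_j$ gives $x_j^{\top}\Lambda^{-1}x_j\le r+\xi$. Choose $y_j$ for $x_j$ by~\eqref{eq:hit}, and let $V=V_0+\spn(y_1,\dots,y_{k-1})$. Then
\begin{equation}\label{eq:dist}
\sum_in_i\dist(m_i,V)^2\le(k-1)(r+\xi)\le\eps't+k\xi.
\end{equation}

Let $\Pi$ be the projection on the range of $B$. Its rank is at most $k-1$, so
\[
\sum_{j\ge k}\lambda_j\le\tr\hat C-\tr(\Pi\hat C)\le\tr\big((I-\Pi)C\big)+k\xi\le\tr(C-B)+k\xi\le\tau+k\xi.
\]
Also $T/\alpha\le\tau$, and hence $t\le\tau+k\xi$. By~\eqref{eq:dist} and Lemma~\ref{lem:grid}, some $\cc\in U$ has $\ex(\PP,\cc)\le(\eps'+3k\delta_1)\tau$. This is at most $\eps\tau$ because $\eps-\eps'\ge\eps^2/2$.
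\end{proof}

\begin{theorem}\label{thm:main}
Random-Lines outputs at most $(k/\eps)^{O(k^2)}e^{(k-1)^2/(2e\eps)}$ tuples in time
\[
O(kdn)+d\,(k/\eps)^{O(k^2)}e^{(k-1)^2/(2e\eps)}.
\]
With probability at least $2/3$, they form an $\eps$-universal collection.
\end{theorem}

\begin{proof}
Correctness follows from Lemmas~\ref{lem:valid} and~\ref{lem:correct}. If $T=0$, then $\det(I+M)=1$. Otherwise $\det(I+M)=\prod_j\max(1,\lambda_j/r)$. Each of the first $k-1$ factors is at most $2\alpha k/\eps$, because $\lambda_j\le T\le\alpha t$. For the others, the inequality $\max(1,u)\le e^{u/e}$ for $u\ge0$ gives
\[
\prod_{j\ge k}\max(1,\lambda_j/r)\le\exp\Big(\frac t{er}\Big)=\exp\Big(\frac{k-1}{e}\Big(1+\frac1\eps\Big)\Big).
\]
Therefore $N\le(k/\eps)^{O(k)}e^{(k-1)/(2e\eps)}$. Line 6 uses at most $N^{k-1}$ subspaces. Each has dimension less than $2k$, and yields $(k/\eps)^{O(k^2)}$ tuples in time $d(k/\eps)^{O(k^2)}$. Each vector of $Y$ is drawn in time $d\poly(k/\eps)$. Lemma~\ref{lem:valid} bounds the time for the summary.
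\end{proof}

Since $e^{1/(2e)}=1.20194\ldots<1.202$, the case $k=2$ reads as follows.

\begin{corollary}\label{cor:main}
For every $\eps\in(0,1)$, a randomized algorithm outputs $O(1.202^{1/\eps})$ center pairs in time $O(dn+d\cdot1.202^{1/\eps})$. With probability at least $2/3$, for every family of constraints, one of these pairs induces a $(1+\eps)$-approximation for constrained 2-means.
\end{corollary}

\section{Finding a Collection of Nearly Minimum Size}\label{sec:small}

In this section we compete with $L_k(P,\eps)$ on every input. The additional parameters are
\[
\gamma=\frac{\delta_1^2}{16\alpha\,q(\delta_1)},\qquad\zeta=\frac\gamma{100},\qquad\delta_2=\frac{\zeta^2}k.
\]
Their reciprocals are all $\poly(k/\eps)$. We first show how to gain accuracy $\gamma$ cheaply.

\begin{definition}
Fix a summary of accuracy $\delta_1$ and an orthonormal basis of its space $E$. The set $G(\cc)$ consists of $\cc$ and all tuples obtained by replacing a single center $c_i$ with one of the following:
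\begin{itemize}\setlength{\itemsep}{0pt}
\item a point of $A$;
\item the projection of $c_i$ on $E$;
\item a point $c_i\pm\rho\sqrt{\delta_1/(16\alpha q)}\,u$, where $\rho\in R$ and $u$ is a basis vector.
\end{itemize}
Thus $|G(\cc)|\le\poly(k/\eps)$.
\end{definition}

\begin{lemma}\label{lem:sharpen}
Suppose that this summary is valid. If $\cc$ is $(\eps+\gamma)$-good for $\PP$, then some member of $G(\cc)$ is $\eps$-good for $\PP$.
\end{lemma}

\begin{proof}
Assume that $\cc$ is not $\eps$-good. Then $\tau>0$, and some $i$ has $n_i\|c_i-m_i\|^2>\eps\tau/k$. With $\ell=\sqrt{\delta_1\tau/n_i}$, this gives $\|c_i-m_i\|^2>100\ell^2$. It suffices to decrease $\|c_i-m_i\|^2$ by
\[
\gamma\tau/n_i=\ell^2\delta_1/(16\alpha q)\le\ell^2.
\]

{\bf Case 1:} Cluster $i$ is light. Replace $c_i$ with $a_i$, which is within distance $\ell$ of $m_i$.

{\bf Case 2:} The component of $c_i-m_i$ orthogonal to $E$ has squared length at least $2\ell^2$. Projecting $c_i$ on $E$ lowers this squared length to $\dist(m_i,E)^2\le\ell^2$, by Lemma~\ref{lem:scatter}. The component in $E$ is unchanged.

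{\bf Case 3:} Neither case holds. The component of $c_i-m_i$ in $E$ is then longer than $\ell$, so $|\langle c_i-m_i,u\rangle|\ge\ell/\sqrt q$ for some basis vector $u$. Lemma~\ref{lem:scale} gives $\rho\in R$ with $\ell\le\rho\le\ell\sqrt{16\alpha/\delta_1}$. The step length $h=\rho\sqrt{\delta_1/(16\alpha q)}$ is thus at most $\ell/\sqrt q$. The step with the correct sign gives a decrease of at least $2h\ell/\sqrt q-h^2\ge h^2\ge\ell^2\delta_1/(16\alpha q)$.
\end{proof}

For the rest of this section, $A,D,T,E,R,q$ and $\Gamma=\Gamma(E)$ refer to a second summary, of accuracy $\delta_2$. The next two lemmas assume that it is valid. We have $|\Gamma|\le2^{\poly(k/\eps)}$. Let $\tilde\tau(\PP)=\min_{\cc\in\Gamma^k}\cost(\PP,\cc)$. Lemmas~\ref{lem:grid} and~\ref{lem:scatter} give
\begin{equation}\label{eq:tilde}
\tau(\PP)\le\tilde\tau(\PP)\le(1+2k\delta_2)\tau(\PP)\le(1+\zeta)\tau(\PP).
\end{equation}

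\begin{lemma}\label{lem:round}
For every tuple $\cc$ there is a set $G'(\cc)\subseteq\Gamma^k$ of size at most $(k|R|)^k$ with the following property. Whenever $\cc$ is $\eps$-good for a partition, some member of $G'(\cc)$ is $(\eps+8\zeta)$-good for it.
\end{lemma}

\begin{proof}
For $a\in A$ and $\rho\in R$, take the point of the ball $\{z\in E:\|z-a\|\le\rho\}$ nearest to $c_i$, and round it to a nearest point of $a+\rho\,\mathcal N(E)$. This gives at most $k|R|$ choices for $c_i'$. Let $G'(\cc)$ consist of all their combinations.

Fix a partition. For a light cluster, the pair $(a_i,0)$ gives $c_i'=a_i$. For a heavy cluster, use $a_i$ and the radius from Lemma~\ref{lem:scale}. This ball contains the projection of $m_i$ on $E$, which is therefore its nearest point to $m_i$. The nearest-point map of a closed convex set does not increase distances. Together with~\eqref{eq:mesh} and Lemma~\ref{lem:scatter}, this shows that
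\[
\sqrt{n_i}\,\|c_i'-m_i\|\le\sqrt{n_i}\,\|c_i-m_i\|+2\sqrt{\delta_2\tau}.
\]
The same inequality holds for light clusters. By the triangle inequality in $\RR^k$, we get $\ex(\PP,\cc')\le(\sqrt\eps+2\zeta)^2\tau\le(\eps+8\zeta)\tau$.
\end{proof}

\begin{lemma}\label{lem:rep}
In time $2^{\poly(k/\eps)}dn$ one can compute the tables $(\cost(\PP',\cc))_{\cc\in\Gamma^k}$ for all $\PP'$ in a family $\mathcal R$ of partitions with the following property. For every partition $\PP$ there is $\PP'\in\mathcal R$ such that, for all $\cc\in\Gamma^k$, each of $\cost(\PP,\cc)$ and $\cost(\PP',\cc)$ is at most $1+\zeta$ times the other.
\end{lemma}

\begin{proof}
Build a binary tree over $P$ by repeatedly pairing nodes. At height $h\le\lceil\log_2n\rceil$ there are $\lceil n/2^h\rceil$ nodes, each a set $X$ of at most $2^h$ points. For $S\subseteq X$ and $z\in\Gamma$, let
\[
T_X=\sum_{p\in X}D(p)^2,\qquad F_X(z,S)=f_2(z,S)+T_X.
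\]
Then $F_X(z,S)$ is the sum of $F_{X'}(z,S\cap X')$ over the children $X'$ of $X$. Put $\eta=\zeta/(4k\alpha)$ and $\eta_h=\eta/(2h^2)$. At height $h\ge1$, the \emph{profile} of $S$ is the vector $(F_X(z,S))_{z\in\Gamma}$ with every positive entry rounded up to an integer power of $e^{\eta_h}$.

At a leaf, store all $k$ partitions. At any other node, form all combinations of partitions stored at the children, and keep one for each $k$-tuple of profiles that occurs. A stored partition is represented by its exact values $F_X$. Let $\mathcal R$ be the family stored at the root.

\emph{Accuracy.} By induction, every partition of a node at height $h$ has all its values $F_X$ within a factor $e^{\eta_1+\dots+\eta_h}\le e^\eta$ of those of one stored partition. At the root, $\sum_iF_P(c_i,P_i)=\cost(\PP,\cc)+kT$. Since $T\le\alpha\cost(\PP',\cc)$, we obtain
\[
\cost(\PP,\cc)\le\big(e^\eta+(e^\eta-1)k\alpha\big)\cost(\PP',\cc)\le(1+\zeta)\cost(\PP',\cc).
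\]
The other direction is symmetric.

\emph{Time.} Fix $X$ and $z$. Let $a(p)$ be a point of $A$ nearest to $p$, and let $\Delta=\max_{p\in S}\|a(p)-z\|^2$, with $\Delta=0$ if $S$ is empty. The inequality $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$ gives
\[
(\Delta+T_X)/3\le F_X(z,S)\le3|X|(\Delta+T_X).
\]
As $S$ varies, $\Delta$ takes at most $k+1$ values. So the rounded entry for $z$ lies in a set $W_z$ of $O(kh/\eta_h)$ numbers. The profile is determined by the set of pairs $(z,w)$ with $z\in\Gamma$, $w\in W_z$ and $w-F_X(z,S)\ge0$. The functions $(z,w)\mapsto w-F_X(z,S)$ lie in the span of $1$, $w$, $\|z\|^2$ and the coordinates of $z\in E$. By Lemma~\ref{lem:vc}, the number of profiles is at most
\[
\Big(1+\sum_{z\in\Gamma}|W_z|\Big)^{q+3}\le(2h)^{\poly(k/\eps)}.
\]
A node at height $h\ge1$ therefore takes time $(2h)^{\poly(k/\eps)}$, and a leaf takes time $2^{\poly(k/\eps)}d$. The total is as claimed, because $\sum_{h\ge1}2^{-h}(2h)^u=2^{O(u\log u)}$ for $u\ge2$.
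\end{proof}

\medskip\noindent{\bf Algorithm} Small-Collection$(P,k,\eps)$

\noindent Input and output: as for Random-Lines.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Compute summaries of accuracies $\delta_1$ and $\delta_2$, and then the tables of Lemma~\ref{lem:rep}.
\item For $\PP'\in\mathcal R$, let $S(\PP')=\{\cc\in\Gamma^k:\cost(\PP',\cc)\le(1+\eps+8\zeta)\tilde\tau(\PP')\}$. Let $\mathcal S$ be the family of distinct sets obtained.
\item Start with $H=\emptyset$. While $H$ misses a set of $\mathcal S$, add to $H$ a tuple that lies in the largest number of missed sets.
\item Output $U=\bigcup_{\cc\in H}G(\cc)$.
\end{enumerate}
{\bf End of Algorithm}

\begin{theorem}\label{thm:small}
Small-Collection runs in time $2^{\poly(k/\eps)}dn$. With probability at least $2/3$, its output is $\eps$-universal and has at most $(k/\eps)^{O(k)}L_k(P,\eps)$ tuples. For $k=2$, this is $\poly(1/\eps)\,L_2(P,\eps)$.
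\end{theorem}

\begin{proof}
The time bound follows from Lemma~\ref{lem:rep}, whose time analysis does not use validity, and from $|\Gamma^k|\le2^{\poly(k/\eps)}$. Both summaries are valid with probability at least $0.8$. Assume that they are.

Take any partition $\PP$, its representative $\PP'$, and $\cc\in H\cap S(\PP')$. Lemma~\ref{lem:rep} gives $\tilde\tau(\PP')\le(1+\zeta)\tilde\tau(\PP)$. Using that lemma again, and then~\eqref{eq:tilde}, we get
\[
\cost(\PP,\cc)\le(1+\zeta)^3(1+\eps+8\zeta)\tau(\PP)\le(1+\eps+\gamma)\tau(\PP).
\]
By Lemma~\ref{lem:sharpen}, $U$ is $\eps$-universal.

For the size, apply Lemma~\ref{lem:round} to every tuple of a random collection that attains $L_k(P,\eps)$. The result is a random subset of $\Gamma^k$ of size at most $L'=(k|R|)^kL_k(P,\eps)$. Since $\tau\le\tilde\tau$, it meets each set of $\mathcal S$ with probability at least $2/3$. By averaging, for any subfamily of $\mathcal S$, some tuple lies in at least a $2/(3L')$ fraction of its sets. Hence $|H|\le1+\frac32L'\ln|\mathcal S|$.

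Each $S(\PP')$ is the intersection of $\Gamma^k$ with a range. The defining polynomials lie in the span of $1$, the $\|c_i\|^2$ and the coordinates of the $c_i\in E$. Lemma~\ref{lem:vc} gives
\[
\ln|\mathcal S|\le(kq+k+1)\ln(|\Gamma|^k+1)\le\poly(k/\eps).
\]
Since $|R|$ and $|G(\cc)|$ are at most $\poly(k/\eps)$, the bound follows.
\end{proof}

\section{Lower Bounds for Constrained 2-Means}\label{sec:lower}

An algorithm need not fix a collection in advance. It may choose each oracle call after seeing the earlier answers, as Lloyd's method does. The bounds of this section allow this, and use no complexity assumption.

\subsection{Adaptive Algorithms}

\begin{definition}
Let $Q_k(d,\eps)$ be the least $Q$ for which some randomized algorithm makes at most $Q$ oracle calls and returns a feasible $(1+\eps)$-approximate partition with probability at least $2/3$. It must do so for every instance in $\RR^d$ and every partition oracle for that instance. It knows $P$, and its running time is not restricted.
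\end{definition}

We have $Q_k(d,\eps)\ge1$, since an algorithm without calls cannot succeed on both of two disjoint families.

\begin{lemma}\label{lem:simulate}
Let $P$ lie in $\RR^d$, let $\tau_0,\beta>0$, and let $Q=Q_k(d,\eps)$. There is a random collection of at most $k!(Q+1)$ tuples with the following property. For each partition $\PP$ with $\tau(\PP)\le\tau_0$, with probability at least $2/3$ it contains a tuple $\cc$ with $\cost(\PP,\cc)\le(1+\eps)\tau_0+\beta$.
\end{lemma}

\begin{proof}
A \emph{fractional partition} is a nonnegative matrix $\pi=(\pi_{pi})$ with $\sum_i\pi_{pi}=1$ for each $p\in P$. Let $\mathcal C=(\operatorname{conv}P)^k$, and define
\[
\cost(\pi,\cc)=\sum_{p,i}\pi_{pi}\|p-c_i\|^2,\qquad\tau(\pi)=\min_{\cc\in\mathcal C}\cost(\pi,\cc).
\]
The function $\tau$ is uniformly continuous. Choose an integer $b$ such that changing every entry of $\pi$ by at most $k/b$ changes $\tau(\pi)$ by at most $\beta$.

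Let $P^b$ consist of $b$ copies of each point, and divide all costs on $P^b$ by $b$. Each partition of $P^b$ has the costs of a fractional partition with entries in $\frac1b\mathbb Z$, and all such fractional partitions arise. We view a partition of $P$ as a partition of $P^b$ that keeps copies together.

Put $\theta=(1+\eps)\tau_0$, and let $\FF_0$ be the family of partitions of $P^b$ with $\tau>\theta$. For a tuple $\zz$, let $v(\zz)$ be the minimum of $\cost(\cdot,\zz)$ over $\FF_0$, or $\infty$ if $\FF_0$ is empty. Say that $\zz$ \emph{exposes} a partition $\PP$ of $P$ if $\cost(\PP,\zz)<v(\zz)$. We claim that for every $\zz$ there is a single tuple $\zz^*$ with
\begin{equation}\label{eq:expose}
\cost(\PP,\zz^*)\le\theta+\beta\quad\text{for all $\PP$ exposed by $\zz$.}
\end{equation}

If nothing is exposed, any tuple will do. Otherwise let $\mathcal K$ be the convex hull of the exposed partitions, and let $\pi\in\mathcal K$. By linearity, $\cost(\pi,\zz)<v(\zz)$. In each row $p$, round all entries down to multiples of $1/b$, and give the removed mass to an index $i$ that minimizes $\|p-z_i\|$. This does not increase $\cost(\cdot,\zz)$, so the resulting partition of $P^b$ is not in $\FF_0$. Each entry has changed by at most $k/b$, and hence $\tau(\pi)\le\theta+\beta$. The sets $\mathcal K$ and $\mathcal C$ are compact and convex, and the cost is continuous, linear in $\pi$ and convex in $\cc$. The minimax theorem~\cite{Sion} gives
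\[
\min_{\cc\in\mathcal C}\max_{\pi\in\mathcal K}\cost(\pi,\cc)=\max_{\pi\in\mathcal K}\tau(\pi)\le\theta+\beta,
\]
which proves~\eqref{eq:expose}.

If $\FF_0$ is empty, every partition is exposed, and one tuple proves the lemma. Otherwise, run an algorithm that attains $Q$ on $(P^b,\FF_0)$ with a fixed oracle. Collect $\zz^*$ for each call $\zz$, and also the centroid tuple of the output. Include all reorderings of these tuples.

Fix $\PP$ with $\tau(\PP)\le\tau_0$. Let $\FF_1$ consist of $\FF_0$ and all reorderings of $\PP$. These reorderings are the only $(1+\eps)$-approximate solutions for $\FF_1$. There is an oracle for $\FF_1$ that answers exactly as the oracle for $\FF_0$ does, unless the call exposes a reordering of $\PP$. Run the algorithm with this oracle and the same random choices. It succeeds with probability at least $2/3$.

Suppose that it succeeds. If a call of the run on $\FF_0$ exposes a reordering of $\PP$, then~\eqref{eq:expose} supplies the required tuple. If not, the two runs coincide. Their output is then a reordering of $\PP$, so the centroid tuple of $\PP$ is in the collection.
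\end{proof}

\begin{theorem}\label{thm:adaptive}
For all $k$, $d$ and $\eps$, with the maximum taken over all inputs $P$ in $\RR^d$,
\[
Q_k(d,\eps)\le\max_PL_k(P,\eps)\le(k/\eps)^{O(k^2)}\,Q_k(d,\eps).
\]
\end{theorem}

\begin{proof}
For the first inequality, call the oracle on every tuple of the collection and return the best answer.

For the second, fix $P$ and a valid summary of accuracy $\delta_1$, which exists by Lemma~\ref{lem:valid}. Every partition has $\tau\ge T/\alpha$. We take the union of the collections built in the following two cases.

{\bf Case 1:} $\tau\ge T/\delta_1$. Here $\sum_in_i\dist(m_i,V_0)^2\le\tr C\le T\le\delta_1\tau$. By Lemma~\ref{lem:grid}, the collection $\Gamma(V_0)^k$ contains an $\eps$-good tuple. Its size is $(k/\eps)^{O(k^2)}$.

{\bf Case 2:} $T/\alpha\le\tau<T/\delta_1$. Consider the levels $\tau_j=(1+\gamma/4)^jT/\alpha$ for $j=0,1,\dots$, up to the first that exceeds $T/\delta_1$. There are $\poly(k/\eps)$ of them. Apply Lemma~\ref{lem:simulate} to each level $\tau_j$ with $\beta=\gamma\tau_j/4$, and replace every tuple $\cc$ obtained by $G(\cc)$. This gives $k!\poly(k/\eps)\,Q_k(d,\eps)$ tuples. A partition in this case has $\tau\le\tau_j\le(1+\gamma/4)\tau$ for some $j$. With probability at least $2/3$, level $j$ supplies a tuple $\cc$ of cost at most
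\[
(1+\eps+\gamma/4)(1+\gamma/4)\tau\le(1+\eps+\gamma)\tau.
\]
By Lemma~\ref{lem:sharpen}, $G(\cc)$ contains an $\eps$-good tuple.
\end{proof}

Theorems~\ref{thm:small} and~\ref{thm:adaptive} together give the following.

\begin{corollary}
With probability at least $2/3$, Small-Collection yields a $(1+\eps)$-approximation for constrained 2-means in $\RR^d$ using at most $\poly(1/\eps)\,Q_2(d,\eps)$ oracle calls, all chosen in advance.
\end{corollary}

\subsection{An Explicit Lower Bound}

We use the standard basis vectors, as in~\cite{BJK}, with a sharper count of the partitions that one pair can serve.

\begin{theorem}\label{thm:lower}
If $d\ge1/\eps$, then $Q_2(d,\eps)=\Omega(1.149^{1/\eps})$.
\end{theorem}

\begin{proof}
We may assume that $\eps$ is small. Let $a=0.73$, and let $n$ be the largest even integer at most $(1-a^2)/\eps$. Let $P$ be the standard basis of $\RR^n\subseteq\RR^d$. We need not center $P$, since $L_2$ is invariant under translation. We may assume that all centers lie in $\RR^n$, since projecting them there does not increase any cost.

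A partition into equal halves corresponds to a vector $\sigma\in\{-1,1\}^n$ with sum $0$. There are at least $2^n/(n+1)$ of them. Each has $\tau=n-2$ and $m_1-m_2=2\sigma/n$. For a pair $\cc$, put $y=\frac n2(c_1-c_2)$. Then
\[
\ex(\PP,\cc)\ge\frac n4\|(c_1-c_2)-(m_1-m_2)\|^2=\frac1n\|y-\sigma\|^2.
\]
So $\cc$ can be $\eps$-good only if $\|y-\sigma\|^2\le\eps n^2\le(1-a^2)n$.

Now let $\sigma$ be uniform in $\{-1,1\}^n$, and define $\lambda>0$ by $\tanh(2\lambda a)=a$. For real $u$,
\[
\mathbb E\,e^{-\lambda(u-\sigma_j)^2}=e^{-\lambda(1+u^2)}\cosh(2\lambda u).
\]
This function is even, and its logarithmic derivative is $2\lambda(\tanh(2\lambda u)-u)$. By concavity of $\tanh$ on $[0,\infty)$, its maximum is at $u=a$ and equals $e^{-\lambda(1+a^2)}/\sqrt{1-a^2}$. Markov's inequality gives
\[
\Pr\big[\|y-\sigma\|^2\le(1-a^2)n\big]\le\Big(\frac{e^{-2\lambda a^2}}{\sqrt{1-a^2}}\Big)^n=e^{-n\psi},
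\]
where $\psi=\frac{1+a}2\ln(1+a)+\frac{1-a}2\ln(1-a)>0.29736$.

One pair is therefore $\eps$-good for at most $2^ne^{-n\psi}$ of these partitions. By averaging, $L_2(P,\eps)\ge\frac23e^{n\psi}/(n+1)$. Theorem~\ref{thm:adaptive} now gives $Q_2(d,\eps)\ge e^{(1-a^2)\psi/\eps}/\poly(1/\eps)$. Finally, $(1-a^2)\psi>0.138896>\ln1.149$.
\end{proof}

\begin{thebibliography}{99}\small\setlength{\itemsep}{0pt}
\bibitem{ADHP} D. Aloise, A. Deshpande, P. Hansen, and P. Popat. NP-hardness of Euclidean sum-of-squares clustering. \emph{Machine Learning} 75, 2009.
\bibitem{AV} D. Arthur and S. Vassilvitskii. $k$-means++: the advantages of careful seeding. \emph{SODA}, 2007.
\bibitem{BGJK} A. Bhattacharya, D. Goyal, R. Jaiswal, and A. Kumar. On sampling based algorithms for $k$-means. \emph{FSTTCS}, 2020. See also arXiv:1909.07511.
\bibitem{BJK} A. Bhattacharya, R. Jaiswal, and A. Kumar. Faster algorithms for the constrained $k$-means problem. \emph{Theory of Computing Systems} 62, 2018.
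\bibitem{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM} 36, 1989.
\bibitem{BGKKLS} A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lov\'asz, and M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. \emph{Mathematika} 48, 2001.
\bibitem{CKSS} V. Cohen-Addad, Karthik C. S., D. Saulpic, and C. Schwiegelshohn. Near-optimal bounds for parameterized Euclidean $k$-means. \emph{SoCG}, 2026. arXiv:2603.28268.
\bibitem{CT} T. Cover and J. Thomas. \emph{Elements of Information Theory}, second edition. Wiley, 2006.
\bibitem{DX} H. Ding and J. Xu. A unified framework for clustering constrained data without locality property. \emph{SODA}, 2015.
\bibitem{DFKVV} P. Drineas, A. Frieze, R. Kannan, S. Vempala, and V. Vinay. Clustering large graphs via the singular value decomposition. \emph{Machine Learning} 56, 2004.
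\bibitem{Dudley} R. Dudley. Central limit theorems for empirical measures. \emph{Annals of Probability} 6, 1978.
\bibitem{DPP} I. Dumer, M. Pinsker, and V. Prelov. On coverings of ellipsoids in Euclidean spaces. \emph{IEEE Trans. Information Theory} 50, 2004.
\bibitem{FMS} D. Feldman, M. Monemizadeh, and C. Sohler. A PTAS for $k$-means clustering based on weak coresets. \emph{SoCG}, 2007.
\bibitem{FF} Q. Feng and B. Fu. Speeding up constrained $k$-means through 2-means. arXiv:1808.04062, 2018.
\bibitem{FHHW} Q. Feng, J. Hu, N. Huang, and J. Wang. Improved PTAS for the constrained $k$-means problem. \emph{J. Combinatorial Optimization} 37, 2019.
\bibitem{FKV} A. Frieze, R. Kannan, and S. Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. \emph{J. ACM} 51, 2004.
\bibitem{HM} S. Har-Peled and S. Mazumdar. On coresets for $k$-means and $k$-median clustering. \emph{STOC}, 2004.
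\bibitem{IK} O. Ibarra and C. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. \emph{J. ACM} 22, 1975.
\bibitem{IKI} M. Inaba, N. Katoh, and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. \emph{SoCG}, 1994.
\bibitem{KM} Karthik C. S. and D. Minzer. Almost optimal lower bounds under Almost ETH for approximating Euclidean $k$-means. arXiv:2611.14892, 2026.
\bibitem{KSS} A. Kumar, Y. Sabharwal, and S. Sen. Linear-time approximation schemes for clustering problems in any dimensions. \emph{J. ACM} 57, 2010.
\bibitem{Lovasz} L. Lov\'asz. On the ratio of optimal integral and fractional covers. \emph{Discrete Mathematics} 13, 1975.
\bibitem{Sauer} N. Sauer. On the density of families of sets. \emph{J. Combinatorial Theory A} 13, 1972.
\bibitem{Sion} M. Sion. On general minimax theorems. \emph{Pacific J. Mathematics} 8, 1958.
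\end{thebibliography}

\end{document}
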